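\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\be}{\bar\epsilon}
\newcommand{\TV}{\mathrm{TV}}

\title{Locally Private Bayesian Optimization with Unknown Noise:\\ One Curator Matches the Oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Bayesian optimization (BO) under local differential privacy (LDP) when the rewards carry i.i.d.\ noise of unknown law. For each law, we first bound from below the regret of an oracle that knows the law and redesigns the privacy mechanism in every round. We then give one fixed $\epsilon$-LDP mechanism and one algorithm that use no information about the noise and match this oracle, up to logarithmic factors, for the Mat\'ern and squared exponential kernels. The match holds at every privacy level, including the non-private limit, and for every law whose translates cross a bounded number of times. This includes log-concave, Student, Pareto and gamma noise, Gaussian mixtures, and no noise at all. For general kernels, $\epsilon\le1$ and an arbitrary noise law, even one without moments, the same algorithm has regret $\tilde O(\sqrt{T\gamma_T}/\epsilon)$. Heavy tails therefore cost nothing in the rate, whereas for uniform noise privacy costs a power of $T$ until $\epsilon$ is of order $\ln T$.
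\end{abstract}

\section{Introduction}
In Bayesian optimization, a learner maximizes an unknown function $f$ of bounded norm in a reproducing kernel Hilbert space (RKHS). It chooses points $x_t$, which yield rewards $f(x_t)+\eta_t$. When the rewards come from patients or customers, local differential privacy asks that each one be randomized by a \emph{curator} on the user's side before the learner sees it.

Zhou and Tan~\cite{zt} introduced this problem. For noise bounded by a known $R$, they add Laplace noise and obtain regret $\tilde O((B+R)\gamma_T\sqrt T/\epsilon)$, where $B$ bounds the norm and $\gamma_T$ is the information gain. For unbounded i.i.d.\ noise they need a known sub-Weibull tail bound, and privacy weakens to $(\epsilon,\delta)$-LDP. Their lower bounds use specially built rewards whose noise changes with the action.

This leaves open what privacy costs for the noise that a system actually has. That noise is rarely known, and under LDP nobody may inspect the raw rewards in order to fit a curator to it. We therefore ask two questions. What is the optimal regret for a given noise law and privacy level? Can it be reached without knowing the law?

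\textbf{Contributions.} The answer is expressed through the largest squared Hellinger distance $H(h)$ that an $\epsilon$-LDP message can retain between the noise and a shift of it by at most $h$. (i) For the Mat\'ern kernel of smoothness $\nu$ on $[0,1]^d$, and noise with a bounded crossing number (Definition~\ref{def:cross}), we show that the minimax regret with known noise is
\begin{equation}\label{eq:headline}
\tilde\Theta\Big(\sup_{0<h\le B}\ h\min\Big\{T,\ \frac{(B/h)^{d/\nu}}{H(h)}\Big\}\Big)\qquad\text{for all }\epsilon\in(0,\infty].
\end{equation}
For the squared exponential (SE) kernel, $(B/h)^{d/\nu}$ is replaced by $1$. (ii) A single curator and a single algorithm attain~\eqref{eq:headline} for all these laws at once. The hidden factors depend on the law only through its crossing number. To our knowledge, this adaptivity is new for BO even without privacy. (iii) For general kernels and \emph{every} noise law, the algorithm gives pure LDP and, for $\epsilon\le 1$, regret $\tilde O(\sqrt{T\gamma_T}/\epsilon)$. For i.i.d.\ noise, this removes the tail assumption, the $\delta$ and a factor $\sqrt{\gamma_T}$ from~\cite{zt}. A sharper form of this bound is optimal for each kernel when the noise has a smooth density. (iv) We show that no learner matches the oracle for all laws, so (ii) needs some restriction on the noise.

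\subsection{Related Work}
Without privacy, $\tilde O(\sqrt{T\gamma_T})$ regret is attainable under sub-Gaussian noise~\cite{valko,ls}. For Gaussian noise it is nearly optimal for the two kernels above~\cite{sbc} and for general kernels~\cite{ms}. Noise-free rates appear in~\cite{bull,it}. We use the elimination scheme of~\cite{ls} and the hard functions of~\cite{sbc,ms}. Bounds that are worst-case over a moment class are given in~\cite{cg,tsj} and, for finitely many arms under LDP, in~\cite{tao}. Non-private linear bandits with symmetric noise need no moments~\cite{zhong}. Pure LDP with i.i.d.\ sub-Gaussian noise is treated for finitely many arms in~\cite{ren}. The general LDP bounds of~\cite{cr} concern a known model class and leave a gap that grows with its size.

Moduli of continuity describe private estimation rates~\cite{rs}, and irregular noise is known to speed up non-private regression~\cite{jmr}. The closest idea to ours is that of Compton and Valiant~\cite{cv}. They use interval counts to estimate the center of an unknown mixture of symmetric log-concave laws at nearly the two-point Hellinger rate, without privacy. We also use the reduction of private testing to likelihood-ratio sets~\cite{pajl}, unary encoding~\cite{wang}, hierarchical range queries~\cite{cks}, and confidence sets for a shift obtained by inverting a two-sample test~\cite{ds}. BO needs more than an accurate location estimate, because GP regression can amplify a bias by about $\sqrt{\gamma_T}$. Our main tool is a private shift estimator that is adaptive and also has a symmetric error, even when the noise is skewed.

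\section{Problem Statement and Preliminaries}
The horizon $T\ge2$ is known. In round $t$ the learner picks $x_t\in\cD$, a new user receives $y_t=f(x_t)+\eta_t$, and the learner sees only a message drawn from a curator $M(\cdot\mid y_t)$. The regret is $R_T=\sum_{t\le T}(\max f-f(x_t))$.

\begin{definition}[$\epsilon$-LDP]
A curator is $\epsilon$-LDP if $M(E\mid y)\le e^\epsilon M(E\mid y')$ for all $y,y'\in\R$ and all events $E$. The value $\epsilon=\infty$ imposes no constraint.
\end{definition}
We write $\be=\min\{\epsilon,1\}$ and $\vartheta=e^{-\epsilon}(e^\epsilon-1)^2$, and $MP$ for the law of the message when the input has law $P$.

\textbf{Noise Assumptions.} Each $\eta_t$ has law $P$ and is independent of the past and of the learner's choices in round $t$. The law $P$ is arbitrary. Let $P_s$ be the law of $\eta+s$, and $d_H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. The \emph{concentration function} and the \emph{private modulus} are
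\[
Q(h)=\sup_a P([a,a+h]),\qquad H(h)=\sup_{|s|\le h}\ \sup_{M\ \epsilon\text{-LDP}}d_H^2(MP,MP_s).
\]

\begin{definition}[Crossing number]\label{def:cross}
The crossing number of $P$ is the least $\kappa$ such that, for all $s\in\R$ and $c>0$, the line splits into at most $\kappa$ intervals on each of which the measure $P_s-cP$ is nonnegative or nonpositive. Single points count as intervals. If there is no such number, $\kappa=\infty$.
\end{definition}
Log-concave laws and point masses have $\kappa\le2$. Student (including Cauchy), Pareto and gamma laws have $\kappa\le3$. Finite Gaussian mixtures and piecewise polynomial densities have $\kappa<\infty$, also after adding finitely many atoms.

Our benchmark is the \emph{oracle regret} $R_T^*(P,\epsilon)=\inf\sup_{\|f\|\le B}\E R_T$. The infimum is over randomized learners that know $P$ and choose both $x_t$ and an $\epsilon$-LDP curator from the past messages.

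\textbf{Regularity Assumptions.} The domain $\cD$ is a compact metric space. The kernel $k$ is continuous, with $k(x,x)\le1$ and feature map $\varphi(x)=k(x,\cdot)$. Its RKHS contains a non-constant function, and $\|f\|\le B$ for a known $B$. We fix $\cX\subset\cD$ such that every $\varphi(x)$ is within $1/T$ of $\varphi(\cX)$, and assume $|\cX|=T^{O(1)}$. This is possible for every H\"older kernel on a compact subset of $\R^d$. For the Mat\'ern and SE kernels, $\cD=[0,1]^d$. Unless stated otherwise, $c,C>0$ depend only on the kernel and the domain, and tildes hide powers of $\ln T$.

\textbf{Surrogate GP Model.} Let $\gamma_n(\lambda)=\max\frac12\ln\det(I+K/\lambda)$, over Gram matrices $K$ of $n$ points with repetitions allowed, and let $\gamma_n=\gamma_n(1)$. The number of measurements needed at accuracy $h$ is governed by the critical information gain (cf.~\cite{du})
\[
\Gamma(h)=\min\{n\ge1:\ \gamma_n(h^2/B^2)\le n/8\}.
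\]
For $h\le B$, Appendix~\ref{app:cor} verifies that
\begin{equation}\label{eq:Gamma}
\Gamma(h)\le C(B/h)^{d/\nu}\ln(eB/h)\ \ \text{(Mat\'ern)},\qquad \Gamma(h)\le C\ln^{d+1}(eB/h)\ \ \text{(SE)}.
\end{equation}
As $P$ is unknown, $f$ is identified only up to a constant. Our algorithm therefore uses the kernel $k^+=k+1$. Given responses $Y$ at $z_1,\dots,z_n$, let $K^+$ be the Gram matrix, $k^+_n(x)=(k^+(z_i,x))_i$ and $w(x)=(K^++\lambda I)^{-1}k_n^+(x)$. The posterior mean and variance are $\mu(x)=w(x)^\top Y$ and $\sigma^2(x)=k^+(x,x)-w(x)^\top k_n^+(x)$.

Finally, for a positive function $N(h)$ we put
\[
\Phi[N]=\sup_{B/T\le h\le B}h\min\{T,N(h)\}.
\]
Scales below $B/T$ contribute at most $B$ to~\eqref{eq:headline} and do not change its order.

\section{Lower Bounds}
The following bounds hold separately for each noise law.

\begin{theorem}\label{thm:lb}
Let $P$ be any law and $\epsilon\in(0,\infty]$.
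\begin{itemize}
\item[(a)] For every kernel, $R_T^*(P,\epsilon)\ge c\,\Phi[1/H]$.
\item[(b)] For the Mat\'ern kernel, $R_T^*(P,\epsilon)\ge c\,\Phi[(B/h)^{d/\nu}/H]$.
\item[(c)] For every kernel, if $H(h)\le\iota h^2/B^2$ for all $h>0$ and $N=\lceil\iota T\rceil$, then $R_T^*(P,\epsilon)\ge cBT\sqrt{\gamma_N/(N\ln(eN))}$.
\end{itemize}
\end{theorem}

\begin{remark}
The bound in~\cite{zt} is a worst case over action-dependent noise with a bounded $(1+\alpha)$-th moment, and it grows at least as $T^{1/(1+\alpha)}$. We will see that this growth need not occur for i.i.d.\ noise, however heavy its tails.
\end{remark}

\begin{proof}[Proof Sketch of Theorem~\ref{thm:lb}]
We compare a random $f$ with the zero function. A query at $x$ yields squared Hellinger distance at most $H(|f(x)|)$, whichever curator is used. If $f$ is one of $m$ disjoint bumps of height $h$, this averages to at most $H(h)/m$, so the bump stays hidden for about $m/H(h)$ rounds. Kullback--Leibler divergences may be infinite here, so we control the likelihood ratio directly. Appendix~\ref{app:lb} gives the proof.
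\end{proof}

\section{Algorithms and Upper Bounds}
Clipping a skewed reward creates a bias that depends on $f(x)$. We instead wrap the reward around a circle. This bounds its range and commutes with shifts, so the law of the final estimation error does not depend on $f$.

\subsection{Circular Mechanism}
Let $L_0=10^5BT^4$. One public period $L$ is drawn uniformly from $[L_0,2L_0]$ before the first round. Put
\[
J=\lceil\log_2(10^7T^6)\rceil,\qquad \ell_j=L2^{-j},\qquad \zeta=\ell_J\le \frac{B}{50T^2},\qquad \omega=\frac{2}{e^\epsilon+1}.
\]
Every user runs the following curator.

\floatname{algorithm}{Curator}
\begin{algorithm}[H]
\caption{Convert-to-Circle (CTC($\epsilon$)), on input $y$}
\begin{algorithmic}[1]
\State Draw $j$ uniformly from $\{1,\dots,J\}$ and $U$ uniformly from the circle $\R/L\Z$.
\State Starting at $U$, cut the circle into $2^j$ left-closed, right-open arcs of length $\ell_j$.
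\State Draw one independent bit per arc, with mean $1/2$ if the arc contains $y\bmod L$ and mean $\omega/2$ otherwise.
\State \Return $j$, $U$ and the bits.
\end{algorithmic}
\end{algorithm}
\floatname{algorithm}{Algorithm}
\setcounter{algorithm}{0}

\begin{lemma}\label{lem:ldp}
CTC($\epsilon$) is $\epsilon$-LDP on all of $\R$.
\end{lemma}

The messages let us estimate the masses of intervals. Let $\Lambda_j(v)=(1-\mathrm{dist}(v,L\Z)/\ell_j)_+$ be the periodic hat of level $j$. A \emph{window} is a function $g=\sum_{i=0}^{m-1}\Lambda_J(\cdot-a-i\zeta)$ with $a\in\R$ and $1\le m<2^J$. It is the indicator of an arc, with a ramp of width $\zeta$ at each end.

The sum of $2q+1$ consecutive hats of level $j$ equals the sum of $q$ consecutive hats of level $j-1$ plus half of each end hat. We apply this identity from level $J$ down, first setting aside the last hat of any run of even length. This gives a representation that commutes with translations:
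\begin{equation}\label{eq:dec}
g=\sum_{r}c_r\Lambda_{j_r}(\cdot-z_r),\qquad\text{with at most $3J$ terms and }0<c_r\le1 .
\end{equation}
Consider a batch of $n$ messages at one action. Let $j(i)$ be the level of message $i$, and $b_i(z)$ its bit for the arc containing $z$. Define
\[
\bar X_j(z)=\frac Jn\sum_{i:\,j(i)=j}(2b_i(z)-\omega),\qquad
\hat\psi(g)=\Big(\omega+\sum_rc_r\bar X_{j_r}(z_r)\Big)_+^{1/2},\qquad
\psi(a)=\sqrt{\omega+(1-\omega)a}.
\]
The transform $\psi$ stabilizes the variance at every privacy level.

\begin{lemma}\label{lem:conc}
There is an absolute constant $C_0\ge1$ with the following property. Let $\tau_n=C_0J^2/\sqrt n$. For every $L$, every reward law and every $n\le T$, with probability at least $1-T^{-4}$, all windows satisfy $|\hat\psi(g)-\psi(\E g(y))|\le\tau_n$.
\end{lemma}

\subsection{Comparison Algorithm}
Algorithm~\ref{alg:cmp} estimates $f(x)-f(x')$ by finding the shifts that align two batches. It doubles the batch size until these shifts are confined to an interval of length $h$. Call $z\in S$ a \emph{settled point} of $S\subset\R$ if
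\[
S\cap[z-6B,z+6B]\subset[z,z+h].
\]
The interval $[-3B,3B]$ contains at most one settled point.

\begin{algorithm}[H]
\caption{Compare$(x,x',h)$}\label{alg:cmp}
\begin{algorithmic}[1]
\State Toss a fair coin. On tails, exchange $x$ and $x'$, and negate the final output.
\For{$n=1,2,4,\dots$}
\State Play each of $x$ and $x'$ for $n$ new users, and form $\hat\psi_x$ and $\hat\psi_{x'}$.
\State Let $S$ be the closure of $\{z\in\R:\ |\hat\psi_x(g(\cdot-z))-\hat\psi_{x'}(g)|\le2\tau_n\text{ for all windows }g\}$.
\State If $S$ has a settled point in $[-3B,3B]$, \Return it.
\EndFor
\end{algorithmic}
\end{algorithm}

Its cost is described by
\[
G(h)=\max\{\be^2Q(h)^2,\ H(h)/\kappa^4\},
\]
where the second entry is zero if $\kappa=\infty$. The algorithm does not know $G$.

\begin{lemma}\label{lem:cmp}
With probability at least $1-1/T$ over $L$, the following holds for all $f,x,x'$ and $h\in[B/T,B]$. The fresh randomness of a call determines a symmetric random variable $\xi\in[-h,h]$ and an event of probability at least $1-T^{-2}$. On this event the call uses at most $CJ^5/G(h)$ of the $T$ rounds and, if it finishes, returns $f(x)-f(x')+\xi$.
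\end{lemma}

\begin{proof}[Proof Sketch of Lemma~\ref{lem:cmp}]
Changing $f$ only translates $S$. Hence the law of the error does not depend on the order of $x$ and $x'$, and the coin makes it symmetric. For the cost, we reduce the best test behind any curator to a test based on one interval. That test detects one particular small shift, whereas we must reject all larger shifts. If one of these escaped every interval test, $P$ would be almost periodic, and its translates would cross more than $\kappa$ times. Finally, a random period rarely folds distant mass onto the intervals that we use. Appendix~\ref{app:cmp} gives the proof.
\end{proof}

\subsection{Elimination Algorithm and Regret}
Algorithm~\ref{alg:main} runs GP regression on the outputs of Compare, with a regularizer that shrinks from phase to phase. Let $\beta=\sqrt2+\sqrt{2\ln(2|\cX|T^2)}$.

\begin{algorithm}[H]
\caption{LDP-Shift-Elimination (stopped after $T$ rounds)}\label{alg:main}
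\begin{algorithmic}[1]
\State \textbf{Input:} $k$, $B$, $T$, $\epsilon$. \textbf{Set:} $A=\cX$.
\For{$h=B,B/2,B/4,\dots$ while $h\ge B/T$}
\State Set $\lambda=h^2/B^2$, pick any $x_0\in A$, and start with an empty design.
\State While $\max_{A}\sigma^2>\lambda$, append a maximizer to the design. Call the result $z_1,\dots,z_n$.
\State Obtain $Y_i=\text{Compare}(z_i,x_0,h)$ for $i\le n$, and compute $\mu$.
\State Set $A=\{x\in A:\ \mu(x)\ge\max_A\mu-2\beta h\}$.
\EndFor
\State Play any point of $A$ in the remaining rounds.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:ub}
For every kernel, every noise law, every $\epsilon\in(0,\infty]$ and every $\|f\|\le B$, Algorithm~\ref{alg:main} with CTC($\epsilon$) satisfies
\[
\E R_T\le C\beta(\ln T)^7\,\Phi[\Gamma/G],
\]
where $C$ is an absolute constant.
\end{theorem}

\begin{proof}[Proof Sketch of Theorem~\ref{thm:ub}]
The phase at scale $h$ makes about $\Gamma(h)$ calls, each of about $1/G(h)$ rounds. Their errors are independent and symmetric, so the regression error is at most $\beta h$. Appendix~\ref{app:ub} gives the proof.
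\end{proof}

Theorems~\ref{thm:lb} and~\ref{thm:ub} together give our main result.

\begin{theorem}[Matching the oracle]\label{thm:main}
Let $\Gamma_0(h)=(B/h)^{d/\nu}$ for the Mat\'ern kernel and $\Gamma_0(h)=1$ for the SE kernel. For every law with crossing number $\kappa$ and every $\epsilon\in(0,\infty]$, Algorithm~\ref{alg:main} satisfies
\[
c\,\Phi[\Gamma_0/H]\ \le\ R_T^*(P,\epsilon)\ \le\ \sup_{\|f\|\le B}\E R_T\ \le\ C\kappa^4(\ln T)^{d+9}\,\Phi[\Gamma_0/H].
\]
If $\epsilon\le1$ and $P$ is a mixture of $r$ unimodal laws, then $\kappa^4$ may be replaced by $r^2$, even if $\kappa=\infty$.
\end{theorem}

\begin{corollary}[General kernels]\label{cor:gen}
Let $N=\lceil\be^2T\rceil$. For every kernel and every noise law, Algorithm~\ref{alg:main} has
\[
\E R_T=\tilde O\Big(\frac{B}{\be\,Q(B)}\sqrt{T\gamma_N}\Big).
\]
Suppose that $\be^2T\ge1$, and that either $P$ has finite Fisher information for location, or $\epsilon\le1$ and $P$ has a density of bounded variation. Then $R_T^*(P,\epsilon)=\tilde\Theta(\sqrt{T\gamma_N}/\be)$, with constants that may also depend on $P$ and $B$.
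\end{corollary}

\begin{remark}
Every law has $Q(B)>0$. If $|\eta|\le R$, then $B/Q(B)\le B+2R$, which recovers the scale factor of~\cite{zt} without knowledge of $R$.
\end{remark}

The dependence on the law in Theorem~\ref{thm:main} cannot be removed altogether.

\begin{proposition}\label{prop:no}
Fix the kernel, $B$, $T$, $\epsilon$, and any learner with any curators. There is a finitely supported law $P$ under which this learner has worst-case regret at least $cBT$, although $R_T^*(P,\epsilon)$ is at most the oracle regret without noise.
\end{proposition}

\subsection{Action-Dependent Noise Case}
Suppose the noise at $x$ has an unknown law $P^x$ that is symmetric about zero. Then Theorem~\ref{thm:ub} holds with $G$ replaced by its minimum over the laws $P^x$, $x\in\cX$, and $\ln T$ replaced by $\ln(T|\cX|)$. To see this, note that the mirror image of a message for $y$ is distributed as a message for $-y$. We run Compare on one batch at $x$ and the mirror image of a second batch at $x$. The two reward laws differ by the shift $2f(x)$, so half the output estimates $f(x)$ with a symmetric error. We also multiply $L_0$ and the argument of the logarithm defining $J$ by $|\cX|$, so that Lemma~\ref{lem:wrap} holds for all $P^x$ at once. The rest of the proof is unchanged.

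\section{Examples}
Table~\ref{tab} evaluates Theorem~\ref{thm:main}. The same curator and algorithm attain every entry.

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
Noise & Order of $H(h)$ & Mat\'ern & SE\\
\midrule
Gaussian, Laplace, Student, Cauchy & $\be^2h^2$ & $T(\be^2T)^{-\frac{\nu}{2\nu+d}}$ & $\sqrt T/\be$\\[2pt]
Uniform, exponential, Pareto & $\min\{h,\vartheta h^2\}$ & $T^{\frac d{\nu+d}}+T(\vartheta T)^{-\frac{\nu}{2\nu+d}}$ & $1+\sqrt{T/\vartheta}$\\[2pt]
Square of a standard Gaussian & $\min\{\sqrt h,\vartheta h\}$ & $1+T^{\frac{2d-\nu}{2d+\nu}}+T(\vartheta T)^{-\frac{\nu}{\nu+d}}$ & $\be^{-2}$\\[2pt]
No noise & $\be^2$ & $\be^{-2}+T(\be^2T)^{-\frac\nu d}$ & $\be^{-2}$\\
\bottomrule
\end{tabular}
\caption{Minimax regret up to logarithmic factors, for a fixed law, $B=1$ and $\be^2T\ge1$.}\label{tab}
\end{table}

Cauchy noise has the same rate as Gaussian noise, and for both, privacy stops affecting the rate at $\epsilon=1$. Uniform noise, which is used in the private synthetic experiments of~\cite{zt}, has that rate too when $\epsilon$ is fixed. Without privacy it is polynomially easier. For the Mat\'ern kernel, its non-private rate is recovered only when $\epsilon$ reaches about $\frac\nu{\nu+d}\ln T$.

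\section{Conclusion}
We determined the minimax regret of locally private BO, up to logarithmic factors, for each noise law of bounded crossing number and each privacy level, for the Mat\'ern and SE kernels. One fixed curator attains it without knowing the law. We did not optimize the logarithms, the power of $\kappa$, or the message length, which is a large polynomial in $T$. The optimal regret for general kernels with a non-quadratic modulus remains open.

\begin{thebibliography}{99}\small
\bibitem{az} S. Asoodeh and H. Zhang. Contraction of locally differentially private mechanisms. \emph{IEEE J. Sel. Areas Inf. Theory}, 2024.
\bibitem{bnop} A. Bhatt, B. Nazer, O. Ordentlich and Y. Polyanskiy. Information-distilling quantizers. \emph{IEEE Trans. Inf. Theory}, 2021.
\bibitem{bull} A. Bull. Convergence rates of efficient global optimization algorithms. \emph{JMLR}, 2011.
\bibitem{cr} F. Chen and A. Rakhlin. Decision making in changing environments: robustness, query-based learning, and differential privacy. arXiv:2501.14928.
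\bibitem{cg} S. R. Chowdhury and A. Gopalan. Bayesian optimization under heavy-tailed payoffs. \emph{NeurIPS}, 2019.
\bibitem{cv} S. Compton and G. Valiant. Attainability of two-point testing rates for finite-sample location estimation. Preprint, 2025.
\bibitem{cks} G. Cormode, T. Kulkarni and D. Srivastava. Answering range queries under local differential privacy. \emph{PVLDB}, 2019.
\bibitem{ds} K. Doksum and G. Sievers. Plotting with confidence: graphical comparisons of two populations. \emph{Biometrika}, 1976.
\bibitem{du} S. Du et al. Bilinear classes: a structural framework for provable generalization in RL. \emph{ICML}, 2021.
\bibitem{it} S. Iwazaki and S. Takeno. Improved regret analysis in Gaussian process bandits: optimality for noiseless reward, RKHS norm, and non-stationary variance. \emph{ICML}, 2025.
\bibitem{jmr} M. Jirak, A. Meister and M. Rei\ss. Adaptive function estimation in nonparametric regression with one-sided errors. \emph{Ann. Statist.}, 2014.
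\bibitem{khss} M. Kanagawa, P. Hennig, D. Sejdinovic and B. Sriperumbudur. Gaussian processes and kernel methods: a review on connections and equivalences. arXiv:1807.02582.
\bibitem{ls} Z. Li and J. Scarlett. Gaussian process bandit optimization with few batches. \emph{AISTATS}, 2022.
\bibitem{ms} C. Ma and J. Scarlett. A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082.
\bibitem{pajl} A. Pensia, A. Asadi, V. Jog and P.-L. Loh. Simple binary hypothesis testing under local differential privacy and communication constraints. \emph{COLT}, 2023.
\bibitem{ren} W. Ren, X. Zhou, J. Liu and N. Shroff. Multi-armed bandits with local differential privacy. arXiv:2007.03121.
\bibitem{rs} A. Rohde and L. Steinberger. Geometrizing rates of convergence under local differential privacy constraints. \emph{Ann. Statist.}, 2020.
\bibitem{sbc} J. Scarlett, I. Bogunovic and V. Cevher. Lower bounds on regret for noisy Gaussian process bandit optimization. \emph{COLT}, 2017.
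\bibitem{tsj} A. Tajdini, J. Scarlett and K. Jamieson. Improved regret bounds for linear bandits with heavy-tailed rewards. arXiv:2506.04775.
\bibitem{tao} Y. Tao, Y. Wu, P. Zhao and D. Wang. Optimal rates of (locally) differentially private heavy-tailed multi-armed bandits. \emph{AISTATS}, 2022.
\bibitem{valko} M. Valko, N. Korda, R. Munos, I. Flaounas and N. Cristianini. Finite-time analysis of kernelised contextual bandits. \emph{UAI}, 2013.
\bibitem{wang} T. Wang, J. Blocki, N. Li and S. Jha. Locally differentially private protocols for frequency estimation. \emph{USENIX Security}, 2017.
\bibitem{zhong} H. Zhong, J. Huang, L. Yang and L. Wang. Breaking the moments condition barrier: no-regret algorithm for bandits with super heavy-tailed payoffs. \emph{NeurIPS}, 2021.
\bibitem{zt} X. Zhou and J. Tan. Local differential privacy for Bayesian optimization. arXiv:2010.06709.
\end{thebibliography}

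\appendix
\section{Proof of Theorem~\ref{thm:lb}}\label{app:lb}
\subsection{A change of measure}
\begin{lemma}\label{lem:prior}
Let $\pi$ be a prior on $\{\|f\|\le B\}$. Suppose that for every $x$,
\[
\pi(\max f-f(x)\ge\Delta)\ge1/2\qquad\text{and}\qquad \E_\pi H(|f(x)|)\le a .
\]
Then $R_T^*(P,\epsilon)\ge c\Delta\min\{T,1/a\}$ for an absolute constant $c$.
\end{lemma}
\begin{proof}
Fix a learner and condition on its internal randomness. Let $\alpha=1/400$ and $t_0=\min\{T,1+\lfloor\alpha/a\rfloor\}$. The first $t_0$ actions depend only on the messages of rounds $t<t_0$. All sums and products below range over these rounds.

Draw $f\sim\pi$, and independently run the learner on the zero function. Let $p_t^f$ and $p_t^0$ be the conditional densities of message $t$ given the past, under $f$ and under zero. Let $Z_t=\sqrt{p^f_t/p^0_t}$, evaluated at the message, and let $e_t=d_H^2(p_t^0,p_t^f)\le H(|f(x_t)|)$. Since $x_t$ is independent of $f$, we have $\E\sum e_t\le\alpha$.

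Given $f$ and the past, $1-Z_t$ has mean $e_t/2$ and second moment at most $e_t$. Orthogonality of martingale increments gives
\[
\E\sum(1-Z_t)^2\le\alpha,\qquad \E\Big|\sum(1-Z_t)\Big|\le\sqrt\alpha+\alpha/2 .
\]
By Markov's inequality, both sums are at most $1/4$ with probability at least $3/4$. In that case every $Z_t\ge1/2$. The inequality $\ln z\ge(z-1)-(z-1)^2$ for $z\ge1/2$ then shows that the likelihood ratio $\prod Z_t^2$ is at least $1/e$.

For each $s\le t_0$, the event $\max f-f(x_s)\ge\Delta$ has probability at least $1/2$ in this experiment. When the learner is run on $f$, it therefore has probability at least $(1/2-1/4)/e$. The Bayes regret is at least $\Delta t_0/(4e)$.
\end{proof}

\subsection{Construction of the priors}
\emph{Part (a).} Fix a non-constant $u$ of norm one, so that $|u|\le1$. Let $f=\pm hu$ with a fair sign. At each $x$ the two gaps add up to $h(\max u-\min u)$. Lemma~\ref{lem:prior} applies with $\Delta=ch$ and $a=H(h)$.

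\emph{Part (b).} Cut $[0,1]^d$ into $q^d$ equal cubes, where $q=\lceil(B/h)^{1/\nu}\rceil+1$. The Mat\'ern RKHS is the Sobolev space of order $\nu+d/2$, with an equivalent norm~\cite{khss}. A fixed smooth bump of height one, rescaled to have support inside one cube, thus has norm at most $Cq^\nu$. Let $f$ be such a bump of height $ch\le h$ in a uniformly random cube. Lemma~\ref{lem:prior} applies with $\Delta=ch$ and $a=H(h)/q^d$.

\emph{Part (c).} We use the prior of~\cite{ms}. For a probability measure $\rho$ on $\cD$, let $\Sigma=\int\varphi(z)\otimes\varphi(z)\,d\rho(z)$. Choose $\rho$ to maximize $\ln\det(I+N\Sigma)$. The maximum exists by weak compactness and is at least $2\gamma_N$. Put $V=\Sigma+I/N$ and $d_\rho=\mathrm{tr}(\Sigma V^{-1})$. Since $\ln(1+v)\le\frac v{1+v}(1+\ln(1+N))$ for $0\le v\le N$,
\[
d_\rho\ge2\gamma_N/(1+\ln(1+N)).
\]
Differentiating toward a point mass gives $\langle\varphi(x),V^{-1}\varphi(x)\rangle\le d_\rho$ for all $x$. The $\rho$-average of the left side is $d_\rho$, so equality holds $\rho$-almost everywhere. Draw $z\sim\rho$ and let $f_z=B(Nd_\rho)^{-1/2}V^{-1}\varphi(z)$. From $V^{-1}\preceq NI$ and $\Sigma\preceq V$ we get
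\[
\|f_z\|\le B,\qquad f_z(z)=B\sqrt{d_\rho/N},\qquad \E_zf_z(x)^2\le B^2/N\quad\text{for all }x.
\]
If $d_\rho\ge8$, Chebyshev's inequality shows that Lemma~\ref{lem:prior} applies with $\Delta=\frac B2\sqrt{d_\rho/N}$ and $a=\iota/N\le1/T$. If $d_\rho<8$, we use the prior of part (a) with $h=B/\sqrt N$. In both cases the regret is at least $cBT\sqrt{d_\rho/N}$.\qed

\section{Proofs of Lemmas~\ref{lem:ldp} and~\ref{lem:conc}}
\begin{proof}[Proof of Lemma~\ref{lem:ldp}]
The pair $(j,U)$ is independent of $y$. Given this pair, changing $y$ either has no effect or exchanges the means of two bits. The probability of any output changes by a factor of at most $\frac{1/2}{\omega/2}\cdot\frac{1-\omega/2}{1/2}=e^\epsilon$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
At level $j$, the points $y$ and $z$ share an arc with probability $\Lambda_j(y-z)$. Put $m_j(z)=\E\Lambda_j(y-z)$. Then $\bar X_j(z)$ is an average of $n$ i.i.d.\ variables with mean $(1-\omega)m_j(z)$, absolute value at most $2J$, and second moment at most $3J\psi(m_j(z))^2$. We claim that, with probability at least $1-T^{-4}$, for all $j$ and $z$,
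\begin{equation}\label{eq:bern}
|\bar X_j(z)-(1-\omega)m_j(z)|\le C\big(\psi(m_j(z))J/\sqrt n+J^2/n\big).
\end{equation}
Take as check points a fixed grid of spacing $\zeta/n$ on the circle, together with all arc endpoints of the $n$ messages. There are at most $2n2^J$ of them. An endpoint of message $i$ is independent of the other messages, and message $i$ contributes at most $3J/n$ to the left side. Bernstein's inequality and a union bound give~\eqref{eq:bern} at all check points, since $\ln(nJ2^JT^4)=O(J)$. Moving any $z$ to the nearest check point at or before it leaves $\bar X_j$ unchanged. It changes $m_j$ by at most $1/n$, and $\psi(m_j)$ by at most $1/\sqrt n$. This proves the claim.

In~\eqref{eq:dec} we have $c_r\psi(m_{j_r}(z_r))\le\psi(c_rm_{j_r}(z_r))\le\psi_g$, where $\psi_g=\psi(\E g(y))$. Summing~\eqref{eq:bern} gives $|\hat\psi(g)^2-\psi_g^2|\le v\psi_g+v^2$ with $v=CJ^2/\sqrt n$. If $\psi_g\ge v$, divide by $\hat\psi(g)+\psi_g$. Otherwise take square roots. In both cases $|\hat\psi(g)-\psi_g|\le2v$.
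\end{proof}

\section{Proof of Lemma~\ref{lem:cmp}}\label{app:cmp}
\subsection{Preliminaries}
The function $\psi$ is increasing and concave on $[0,\infty)$, and
\begin{equation}\label{eq:psi}
\psi(a+b)\le\psi(a)+\sqrt b,\qquad \psi'\ge(1-\omega)/2\ge\be/6\ \text{ on }(0,1].
\end{equation}
For a set $I$, write $\psi[I]=\psi(P(I))$, and let $I^r$ be its closed $r$-neighborhood. Call $s>0$ \emph{$\delta$-visible} if some interval $I$, possibly unbounded, satisfies
\[
\psi[I]-\psi[I^{2\zeta}+s]\ge\delta\qquad\text{or}\qquad\psi[I]-\psi[I^{2\zeta}-s]\ge\delta .
\]

\subsection{All large shifts are visible}
\begin{lemma}\label{lem:vis}
Let $B/T\le h\le B$ and $s\ge h/3$.
\begin{itemize}
\item[(a)] The shift $s$ is $\delta$-visible for $\delta=\be Q(h)/48$.
\item[(b)] It is $\delta$-visible for $\delta=10^{-3}\kappa^{-2}\sqrt{H(h)/J}$, provided that this $\delta$ is at least $T^{-1/2}$.
\end{itemize}
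\end{lemma}
\begin{proof}
For (a), choose $[a,a+h/4]$ of mass at least $Q(h)/8$, and let $I=[a,\infty)$. Since $2\zeta<h/12$, we have $I^{2\zeta}+s\subset(a+h/4,\infty)$. Now use~\eqref{eq:psi}.

We prove (b) in four steps. The first two follow ideas of~\cite{bnop,pajl}.

\emph{Step 1: from a curator to one event.} A curator composed with a shift is still $\epsilon$-LDP. The triangle inequality for $d_H$ therefore gives $H(h)\le16H(h/4)$. Choose $M$ and $|s_0|\le h/4$ such that $p=MP$ and $q=MP_{s_0}$ satisfy $d_H^2(p,q)\ge H(h)/20$. We use the same letters for their densities. Put $v=\sup_E|\sqrt{p(E)}-\sqrt{q(E)}|$.

For $1\le j\le J$, let $E_j=\{p>0,\ 2^{-j}<1-\sqrt{q/p}\le2^{1-j}\}$. Then $v\ge2^{-j}\sqrt{p(E_j)}$, so
\[
\int_{E_j}(\sqrt p-\sqrt q)^2\le4^{1-j}p(E_j)\le4v^2 .
\]
The rest of $\{p>q\}$ contributes at most $4^{-J}$. Treating $\{q>p\}$ in the same way gives $d_H^2(p,q)\le8Jv^2+2\cdot4^{-J}$. The assumption on $\delta$ implies $H(h)\ge1/T$. Hence $v^2\ge H(h)/(320J)$, and so $v\ge36\kappa^2\delta$.

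\emph{Step 2: from one event to one interval.} By privacy, each event $E$ has
\[
M(E\mid y)=b\big(e^{-\epsilon}+(1-e^{-\epsilon})u(y)\big),\qquad b=\sup_yM(E\mid y)\le1,\quad 0\le u\le1 .
\]
The derivative of $a\mapsto(e^{-\epsilon}+(1-e^{-\epsilon})a)^{1/2}$ is at most $3\psi'(a)$, because $\omega\le2e^{-\epsilon}$ and $1-\omega\le1-e^{-\epsilon}\le2(1-\omega)$. Therefore
\[
v\le3\sup_{0\le u\le1}\big|\psi({\textstyle\int} u\,dP)-\psi({\textstyle\int} u\,dP_{s_0})\big|.
\]
By Definition~\ref{def:cross}, every linear function of the pair $(\int u\,dP,\int u\,dP_{s_0})$ is maximized by the indicator of a union of at most $\kappa$ disjoint intervals. All such pairs thus lie in the closed convex hull of the pairs given by these unions. The function $(a,a')\mapsto(\psi(a)-\psi(a'))^2$ is continuous and convex. So some such union $F$ has $|\psi[F]-\psi[F-s_0]|\ge v/4$.

Changing one summand at a time and using concavity gives
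\[
\psi\Big(\sum a_i\Big)-\psi\Big(\sum a_i'\Big)\le\sum\big(\psi(a_i)-\psi(a'_i)\big)_+ .
\]
Hence there are an interval $I$ and $s_1\in\{s_0,-s_0\}$ with $\psi[I]-\psi[I+s_1]\ge\delta_1$, where $\delta_1=9\kappa\delta$.

\emph{Step 3: adding a margin.} Let $r=5\kappa\zeta$. Draw $t$ uniformly from a segment of length $h/4$ that contains $0$ and $s_1$. Let $Z$ be the set of points within $2r$ of a finite endpoint of $I+t$. Then
\[
\E P(Z)\le32r/h\le3.2\kappa/T\le\delta_1^2/16 .
\]
Fix $t$ with $P(Z)\le\delta_1^2/16$. By~\eqref{eq:psi}, adding or removing part of $Z$ changes $\psi[I+t]$ by at most $\delta_1/4$.

If $\psi[I]-\psi[I+t]\ge\delta_1/2$, put $I_1=I$ and $t_1=t$. Otherwise $\psi[I+t]-\psi[I+s_1]\ge\delta_1/2$. In that case put $I_1=(I+t)\setminus Z$ and $t_1=s_1-t$, so that $I_1^r+t_1\subset I+s_1$. In both cases $I_1$ is an interval and
\begin{equation}\label{eq:margin}
\psi[I_1]-\psi[I_1^r+t_1]\ge\delta_1/4>2\kappa\delta,\qquad |t_1|\le h/4 .
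\end{equation}
In particular, $I_1$ is nonempty and $t_1\ne0$.

\emph{Step 4: from one shift to all larger shifts.} Suppose that $s$ is not $\delta$-visible. Applying this assumption $j$ times shows that $\psi[F]\le\psi[F^{2j\zeta}\pm js]+j\delta$ for every interval $F$ and both signs. Choose an interval $K$, open on the left and closed at any finite right endpoint, with $I_1^{2\kappa\zeta}\subset K\subset I_1^{3\kappa\zeta}$. For $0\le j\le\kappa$ we obtain
\[
\psi[K+js]\ge\psi[I_1]-\kappa\delta,\qquad \psi[K+t_1+js]\le\psi[I_1^r+t_1]+\kappa\delta .
\]
By~\eqref{eq:margin}, the function $m(z)=P(K+z)$ is strictly larger at every point $js$ than at every point $t_1+j's$, for $0\le j,j'\le\kappa$. The two sequences interlace, since $0<|t_1|<s$. So $m$ has $2\kappa+1$ consecutive increments of strictly alternating sign.

If $K$ is unbounded, $m$ is monotone, which is a contradiction. If $K=(a,b]$, then for $z<z'$,
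\[
m(z')-m(z)=(P_{a-b}-P)\big((a+z,a+z']\big).
\]
Thus $P_{a-b}-P$ takes strictly alternating signs on $2\kappa+1$ consecutive disjoint intervals. Each of them meets a piece of the partition in Definition~\ref{def:cross} on which the measure is nonzero and has the same sign. These pieces are in increasing order and consecutive ones differ. There are only $\kappa$ pieces, which is again a contradiction.
\end{proof}

\subsection{Wrapping preserves visibility}
Let $V(s)=\sup_g|\psi(\E g(\eta))-\psi(\E g(\eta-s))|$, where $g$ ranges over windows. Translates of windows are windows, so $V(s)=V(-s)$.

\begin{lemma}\label{lem:wrap}
With probability at least $1-1/T$ over $L$, for all $\delta\ge T^{-1/2}$, every $\delta$-visible $s\le8B$ has $V(s)\ge\delta/2$.
\end{lemma}
\begin{proof}
Let $W=144BT$, and cut $\R$ into half-open blocks of length $W$. Call a block heavy if its mass is at least $1/(2T)$. For each heavy block, let $Z$ be the concentric closed interval of length $5W$. The mass that wraps onto these intervals is at most
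\[
A_L=\sum_ZP\big(Z+L(\Z\setminus\{0\})\big).
\]
A point at distance $r$ from the center of $Z$ is counted only if $|r-iL|\le2.5W$ for some integer $i\ge1$. For each $i$, this has probability at most $5W/(iL_0)$. The possible values of $i$ lie between $(r-2.5W)/(2L_0)$ and $(r+2.5W)/L_0$. If there is one, then $r\ge7.5W$, the ratio of these limits is at most $4$, and $\sum1/i\le3$. There are at most $2T$ heavy blocks, so $\E A_L\le30TW/L_0\le1/(16T^2)$. With probability at least $1-1/T$, we thus have $A_L\le1/(16T)$. Fix such an $L$.

Let $I$ witness the visibility of $s$, so that $s>2\zeta$. We treat the sign $+$, the other being its mirror image. We may take $I$ closed. Its left endpoint $a$ is finite, as otherwise $I\subset I^{2\zeta}+s$. We first find an interval $I'$ with
\begin{equation}\label{eq:trim}
|I'|\le W,\qquad P(I')\ge1/T,\qquad\psi[I']-\psi[(I')^{2\zeta}+s]\ge3\delta/4 .
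\end{equation}
If $|I|\le W$, take $I'=I$; then $P(I)\ge\delta^2$ by~\eqref{eq:psi}. Otherwise choose $b\in\{a+9Bi:1\le i\le16T\}$ with $P((b,b+9B])\le1/(16T)$, and let $I'=[a,b]$. Put
\[
p_0=P([a,a+s-2\zeta)),\qquad p_1=P([a+s-2\zeta,b]),\qquad p_2=P(I^{2\zeta}+s)\ge p_1 .
\]
Since $P(I)\le p_0+p_2$, concavity gives $\psi(p_0+p_1)-\psi(p_1)\ge\psi(p_0+p_2)-\psi(p_2)\ge\delta$. Moreover, $P(I')=p_0+p_1$ and $P((I')^{2\zeta}+s)\le p_1+1/(16T)$. Now~\eqref{eq:psi} gives~\eqref{eq:trim}.

The interval $I'$ meets at most two blocks, so it meets a heavy one. Hence $(I')^{2\zeta}+s$ lies in one of the intervals $Z$. Take a window $g$ that equals one on $I'$ and vanishes outside $(I')^{2\zeta}+L\Z$. Then
\[
\E g(\eta)\ge P(I'),\qquad \E g(\eta-s)\le P((I')^{2\zeta}+s)+A_L .
\]
By~\eqref{eq:psi} and~\eqref{eq:trim}, $V(s)\ge3\delta/4-\sqrt{A_L}\ge\delta/2$.
\end{proof}

\subsection{Analysis of Compare}
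Fix $L$ as in Lemma~\ref{lem:wrap}. For the analysis, generate the batches of all stages $n\le T$, whether or not they are used. Say that the call is \emph{accurate} if they all satisfy the conclusion of Lemma~\ref{lem:conc}. This fails with probability at most $2(1+\log_2T)T^{-4}\le T^{-2}$.

\emph{The error.} Condition on the coin, and let $\theta=f(x)-f(x')$ after the possible exchange. Then $|\theta|\le2B$. A message for $f(x)+\eta$ can be produced by drawing a message for $\eta$ and adding $f(x)$ to its offset $U$. Under this coupling, both accuracy and the sets $S-\theta$ are functions of the messages for the noise alone.

In an accurate call, $\theta\in S$ at every stage. A settled point $z\in[-3B,3B]$ is within $5B$ of $\theta$, and hence lies in $[\theta-h,\theta]$. Conversely, $[\theta-h,\theta]\subset[-3B,3B]$. An accurate call therefore stops exactly when $S-\theta$ has a settled point in $[-h,0]$, and that point is its error.

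Let $\xi_0$ be this error if the call is accurate and stops at some stage $n\le T$, and let $\xi_0=0$ otherwise. It is a function of the messages for the noise alone, so it is independent of the coin. Let $\xi=\xi_0$ on heads and $\xi=-\xi_0$ on tails. Then $\xi$ is symmetric, $|\xi|\le h$, and the output is as claimed.

\emph{The cost.} Let $\delta$ be the larger of the two values in Lemma~\ref{lem:vis}, so that $\delta^2\ge cG(h)/J$. Let $n$ be the first power of two with $4\tau_n<\delta/2$. Then $n\le CJ^5/G(h)$. If $n>T$, there is nothing to prove. Otherwise $\delta\ge T^{-1/2}$, and Lemmas~\ref{lem:vis} and~\ref{lem:wrap} give $V(s)>4\tau_n$ whenever $h/3\le|s|\le8B$.

In an accurate call, a point $z$ that passes the test in line 4 has $V(z-\theta)\le4\tau_n$. At stage $n$, the set $(S-\theta)\cap(-8B,8B)$ is therefore a closed subset of $[-h/3,h/3]$ that contains $0$. Its smallest element is a settled point in $[-h,0]$. The call thus stops after at most $4n$ rounds.\qed

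\section{Proof of Theorem~\ref{thm:ub}}\label{app:ub}
Fix $L$ as in Lemma~\ref{lem:cmp}. At most $T$ calls are started, so with probability at least $1-1/T$ they are all accurate. Consider the phase at scale $h$, and condition on the earlier phases. The design is then fixed.

\emph{Size of the design.} Each appended point has $\sigma^2>\lambda$, and so at least doubles $\det(I+K^+/\lambda)$. After $n$ points,
\[
n\ln2\le\ln\det(I+K^+/\lambda)\le2\gamma_n(\lambda)+\ln(1+n/\lambda).
\]
The sequence $\gamma_n(\lambda)$ is nondecreasing, and it is subadditive by Fischer's inequality. Hence $2\gamma_n(\lambda)\le(n+\Gamma(h))/4$. Since $\lambda\ge T^{-2}$, it follows that $n\le C(\Gamma(h)+\ln T)$. By Lemma~\ref{lem:cmp}, the phase lasts at most $\min\{T,CJ^6\Gamma(h)/G(h)\}$ rounds.

\emph{Confidence bound.} Let $\varphi^+=(\varphi,1)$. Expanding the square gives
\[
\sigma^2(x)=\Big\|\varphi^+(x)-\sum_iw_i(x)\varphi^+(z_i)\Big\|^2+\lambda\|w(x)\|_2^2 .
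\]
For $x\in A$ the left side is at most $\lambda$. So $\|w(x)\|_2\le1$, and the first norm is at most $h/B$. The function $f-f(x_0)$ is represented by the vector $(f,-f(x_0))$, of norm at most $\sqrt2B$. If the phase finishes, then
\[
|\mu(x)-f(x)+f(x_0)|\le\sqrt2h+\Big|\sum_iw_i(x)\xi_i\Big|.
\]
The variables $\xi_i$ of Lemma~\ref{lem:cmp} are defined for all planned calls, whether or not these finish. They are independent, symmetric and bounded by $h$. By Hoeffding's inequality, the right side is at most $\beta h$ for all $x\in A$ with probability at least $1-T^{-2}$.

\emph{Regret.} When these bounds hold, the best point of $\cX$ is never removed, and every survivor of the phase has value within $4\beta h$ of it. Each play in the phase at scale $h$ thus loses at most $8\beta h$ against that point. This includes the first phase, where the loss is at most $2B$. Each play after the last phase loses at most $8\beta B/T$.

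There are at most $1+\log_2T$ phases. Replacing $\cD$ by $\cX$ costs at most $B$ in total. The failure events have total probability at most $3/T$ and cost at most $6B$. Therefore
\[
\E R_T\le C\beta J^7\,\Phi[\Gamma/G]+C\beta B .
\]
The last term can be absorbed, since $G\le2$ implies $\Phi[\Gamma/G]\ge B/2$.\qed

\section{Proofs of the Remaining Results}\label{app:cor}
\subsection{Preliminaries}
\emph{Proof of~\eqref{eq:Gamma}.} Let $\lambda=h^2/B^2$. Suppose that $k$ is the sum of a kernel of rank $m$ and a kernel whose diagonal is at most $\lambda/8$. Then $2\gamma_n(\lambda)\le m\ln(1+n/(m\lambda))+n/8$, and so $\Gamma(h)\le Cm\ln(e/\lambda)$.

For the Mat\'ern kernel, conditioning on a regular grid of $m$ points leaves a noise-free posterior variance of $O(m^{-2\nu/d})$~\cite[Theorem 5.4]{khss}. Thus $m=O(\lambda^{-d/(2\nu)})$ suffices. For the SE kernel with length scale $l$, truncate the Taylor series of the factor $e^{\langle x,x'\rangle/l^2}$ at degree $C\ln(e/\lambda)$. This gives $m=O(\ln^d(e/\lambda))$.

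\emph{Bounds on the modulus.} Let $\tau=\TV(P,P_s)$. Every $\epsilon$-LDP curator satisfies (cf.~\cite{az})
\begin{equation}\label{eq:contr}
d_H^2(MP,MP_s)\le\min\{d_H^2(P,P_s),\ 2\tau,\ 2\vartheta\tau^2\}.
\end{equation}
The first two bounds follow from data processing. For the third, let $p,q$ be the two message densities. The Jordan decomposition of $P-P_s$ gives $p-q=\tau(p'-q')$, where $p'$ and $q'$ are also message densities. Any two message densities are within a factor $e^\epsilon$ of each other. Hence $|p'-q'|\le(e^\epsilon-1)p$ and $\int|p'-q'|\le2(1-e^{-\epsilon})$. It follows that $d_H^2(p,q)\le\int(p-q)^2/p\le2\vartheta\tau^2$.

Conversely, a single bit with mean $1/2$ on a set $F$ and mean $\omega/2$ outside it is $\epsilon$-LDP. Therefore
\begin{equation}\label{eq:bit}
H(h)\ge\tfrac12\big(\psi(P(F))-\psi(P_h(F))\big)^2 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}
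The first inequality is Theorem~\ref{thm:lb}(a) or (b), and the second holds by definition. The third follows from Theorem~\ref{thm:ub}, \eqref{eq:Gamma} and $G\ge H/\kappa^4$.

A unimodal law is the sum of a possible atom at the mode and two monotone densities on half-lines. A mixture of $r$ such laws thus has at most $3r$ parts. For each part, half the variation norm of its difference from its translate by $s$ equals its mass on an interval of length $|s|$. Hence $\TV(P,P_s)\le3rQ(|s|)$. For $\epsilon\le1$, \eqref{eq:contr} gives $H(h)\le Cr^2\epsilon^2Q(h)^2\le Cr^2G(h)$.\qed

\subsection{Proof of Corollary~\ref{cor:gen}}
Let $\lambda=h^2/B^2\le1$. Covering an interval of length $B$ by $\lceil B/h\rceil$ intervals of length $h$ gives $Q(h)\ge hQ(B)/(2B)$. So $G(h)\ge\iota\lambda$ with $\iota=\be^2Q(B)^2/4$.

Put $t=\min\{T,\Gamma(h)/(\iota\lambda)\}$ and $n=\lceil t\iota\lambda\rceil-1<\Gamma(h)$. If $n\ge1$, repeating each design point $\lceil1/\lambda\rceil$ times gives
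\[
n/8<\gamma_n(\lambda)\le\gamma_{n\lceil1/\lambda\rceil}\le\gamma_N ,
\]
because $n\lceil1/\lambda\rceil\le2\iota T\le N$. In every case $t\iota\lambda\le1+8\gamma_N$, and so $ht\le B\sqrt{T(1+8\gamma_N)/\iota}$. Since $\gamma_N\ge\gamma_1>0$, Theorem~\ref{thm:ub} gives the upper bound.

Finite Fisher information gives $\TV(P,P_s)\le d_H(P,P_s)=O(|s|)$. A density of bounded variation gives $\TV(P,P_s)=O(|s|)$. Under either hypothesis, \eqref{eq:contr} yields $H(h)=O(\be^2h^2)$. Theorem~\ref{thm:lb}(c) gives the lower bound.\qed

\subsection{Proof of Proposition~\ref{prop:no}}
Let $P$ be uniform on $m$ atoms that are drawn independently and uniformly from $[0,m^3]$. Let $f=\pm Bu$ with a fair sign, as in Appendix~\ref{app:lb}. Averaged over the atoms, the noise sequence is within total variation $T^2/m$ of an i.i.d.\ uniform sequence. The whole interaction is therefore within $T^2/m+TB/m^3$ of one that does not depend on $f$. As $m\to\infty$, the average regret tends to $BT(\max u-\min u)/2$.

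With probability tending to one, all atoms are more than $2B$ apart. So some law with separated atoms forces regret at least $cBT$. For that law, the oracle's curator can subtract the nearest atom from $y$ and recover $f(x)$ exactly before randomizing.\qed

\subsection{Verification of Table~\ref{tab}}
The laws in the first row have finite Fisher information, so $H(h)=O(\be^2h^2)$ as above. The reverse bound follows from~\eqref{eq:psi} and~\eqref{eq:bit}, with $F$ a half-line.

After a translation, each remaining law is a point mass at $0$ or has a nonincreasing density on $[0,\infty)$. Let $F=[0,h)$ and $\tau=P(F)$. Then $P_h(F)=0$ and $\sup_{|s|\le h}\TV(P,P_s)=\tau$. By~\eqref{eq:contr} and~\eqref{eq:bit}, $H(h)$ is of order $\min\{\tau,\vartheta\tau^2\}$. In the last three rows, $\tau$ is of order $h$, $\sqrt h$ and $1$.

Finally, if $a\ge0$ and $bT\ge1$, then $\sup_{h\le1}h\min\{T,h^{-a}/b\}$ is of order $1/b+T(bT)^{-1/a}$, where the second term is omitted if $a=0$. Applying this to each branch of the minimum in $H$ gives the entries.

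\end{document}
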